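# SHARP ORDERS OF CONVERGENCE FOR THE VARIATIONAL INEQUALITY APPROACH TO STATE CONSTRAINTS UNDER A SLATER CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neittaanmäki and Tiba approximated a state constrained parabolic control problem by control problems for a variational inequality, and proved convergence without a rate. Assuming a Slater condition, we determine the worst-case order of the error in the optimal value and of the constraint violation in two settings. The first allows any closed convex constraint with a Slater point in a space intermediate between $V$ and $H$. The second is the heat equation with a pointwise lower bound and a sufficiently integrable right-hand side, in any dimension. Every order obtained, including its logarithmic factor, is attained by an example. At the endpoints of the hypotheses convergence can be arbitrarily slow. We also estimate the controls when the control cost is strongly convex.

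*Subject classification:* 49M25, 49J40, 35K85

*Key words:* state constraints, variational inequality approach, order of convergence

## 1. Introduction

It has been known since the work of D. Tiba [13] and of P. Neittaanmäki and D. Tiba [11] that a state constraint can be moved into the dynamics of a parabolic control problem. The equation becomes a variational inequality, and the reaction of the constraint is penalized in the cost. See also [1, 14]. Our purpose is to find how accurate this approximation is.

We keep the framework of [11]. The spaces $V,H,U$ are real Hilbert spaces, with $V\subset H\subset V^*$ densely and compactly. The operator $A:V\to V^*$ is linear, bounded, symmetric and coercive, and $B:U\to H$ is linear and bounded. We use the norm $|v|_V^2=(Av,v)$; an equivalent norm changes only constants. The set $C\subset H$ is closed and convex, $K=C\cap V$, $y_0\in K$, $Ay_0\in H$ and $f\in L^2(0,T;H)$. The function $g:L^2(0,T;H)\to\mathbf R$ is convex, continuous and bounded below. The function $h:L^2(0,T;U)\to\,]-\infty,+\infty]$ is convex, lower semicontinuous, proper and coercive.

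Let $y^u$ solve

$$y'+Ay=Bu+f,\qquad y(0)=y_0. \tag{1.1}$$

The constrained problem is

$$\text{Minimize } \{J(u)=g(y^u)+h(u)\}\quad\text{subject to } y^u(t)\in C,\ t\in[0,T]. \tag{P}$$

Let $N_K(y)\subset V^*$ be the normal cone to $K$ at $y$, and let $[y_u,\xi_u]$ solve

$$y'+Ay+\xi=Bu+f,\qquad \xi(t)\in N_K(y(t)),\qquad y(0)=y_0. \tag{1.2}$$

Throughout, $\|\cdot\|$ is the norm of $L^2(0,T;V^*)$. The approximate problem of [11] is

$$\text{Minimize } \{J_\varepsilon(u)=g(y_u)+h(u)+\tfrac12\|w\|^2\},\qquad \varepsilon w=\xi_u. \tag{$P_\varepsilon$}$$

Suppose (P) has an admissible control of finite cost. We write $m$, $m_\varepsilon$ for the optimal values and put $E(\varepsilon)=m-m_\varepsilon$. Admissible controls have $\xi_u=0$, so $E(\varepsilon)\ge0$.

By Theorems 2.1 and 2.2 of [11], $(P_\varepsilon)$ has optimal controls $u_\varepsilon$ and $E(\varepsilon)\to0$. Along a subsequence the controls converge weakly, and the states in $C(0,T;H)$, to an optimal pair of (P). Corollary 2.3 of [11] bounds the constraint violation by $O(\varepsilon)$ in the energy norm. To our knowledge, no sharp order has been established for the values or the controls.

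We obtain such orders under a Slater condition (Theorem 2.4). Suppose that this condition holds in a norm with $|v|_X\le c|v|_H^{1-\theta}|v|_V^\theta$. With no further assumption on $C,B,g,h$, the error $E(\varepsilon)$ is then at most of order

$$\varepsilon^2\ \ (\theta<\tfrac12),\qquad \varepsilon^2|\log\varepsilon|\ \ (\theta=\tfrac12),\qquad \varepsilon^{2(1-\theta)/(3\theta-1)}\ \ (\tfrac12<\theta<1).$$

For the heat equation in a smooth domain of $\mathbf R^d$, with a regular lower bound on the state, bounded right-hand sides and a uniform Slater gap, the orders are

$$\varepsilon^2|\log\varepsilon|\ \ (d=1),\qquad \varepsilon|\log\varepsilon|^{-1/2}\ \ (d=2),\qquad \varepsilon^{4/(d+2)}\ \ (d\ge3).$$

None of these can be improved within its class of problems.

The closest quantitative results concern other approximations. Cherednichenko and Rösch [4] estimate the error of the Lavrentiev regularization, and Krumbiegel and Rösch [7] that of the virtual control method. For parabolic Lavrentiev schemes see [12]. Hintermüller, Schiela and Wollner [6] give dimension dependent bounds for the Moreau–Yosida penalty, with numerical evidence of sharpness. Christof and Vexler [5] dispense with the Slater point for a class of distributed parabolic problems, and obtain regularity results and finite element estimates.

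We take two devices from the regularization literature [4, 6, 7]. One restores admissibility by a convex combination with the Slater control. The other estimates a uniform norm through a weak norm and a Hölder bound. Testing a normal vector against an interior ball is also classical, for instance in the Skorokhod problem [3]. Here that test shows that the $V^*$ norm of the reaction controls its norm dual to $X$, which is why the order $\varepsilon^2$ persists for all $\theta<1/2$.

The upper bounds are proved in Section 2. Section 3 specializes them and derives an exactly equivalent problem. Section 4 gives the lower bounds. Section 5 treats isolated contact points and compares the method with the standard penalty.

## 2. The main result

We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on the data, and $a\asymp b$ if also $b\lesssim a$. Let $X$ be a Banach space continuously embedded in $H$. The Slater condition is:

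**(S)** There are $\bar u\in\operatorname{dom}h$ and $\rho>0$ such that $\bar y=y^{\bar u}$ satisfies $\bar y(t)+v\in C$ whenever $t\in[0,T]$ and $|v|_X\le\rho$.

In this section we assume (S) and one of the following two cases. Each defines exponents $\theta$ and $\beta$.

**Case I.** $V\subset X$ and $|v|_X\lesssim|v|_H^{1-\theta}|v|_V^{\theta}$ on $V$, with $0\le\theta<1$. We put $\beta=(1-\theta)/2$.

**Case II.** $\Omega\subset\mathbf R^d$ is a bounded smooth domain, $H=L^2(\Omega)$, $V=H_0^1(\Omega)$, $A=-\Delta$ and $C=\{v\ge\psi\}$. For some $q,r\in[2,\infty]$ we have $\psi\in H^1(\Omega)$, $\Delta\psi\in L^q(\Omega)$, and $Bu+f$ is bounded in $L^r(0,T;L^q(\Omega))$ on each sublevel set of $h$. With $\delta(x)=\operatorname{dist}(x,\partial\Omega)$ and $k\in\{0,1\}$, the norm of $X$ is $|v|_X=|v/\delta^k|_{L^\infty}$. We put

$$\theta=k+\frac d2,\qquad \beta=1-\frac k2-\frac1r-\frac d{2q},$$

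and we require $\beta>0$.

In Case II, (S) reads $\bar y\ge\psi+\rho\delta^k$. The choice $k=1$ accommodates the constraint $y\ge0$ of [11, §4], for which the boundary condition excludes a uniform gap.

For $0<\tau,\varepsilon\le1/e$ define $\Lambda(\tau)$ and $R(\varepsilon)$ as follows.

| | $\Lambda(\tau)$ | $R(\varepsilon)$ |
|---|---|---|
| $\theta<1/2$ | $1$ | $\varepsilon^2$ |
| $\theta=1/2$ | $\log(1/\tau)$ | $\varepsilon^2\log(1/\varepsilon)$ |
| $1/2<\theta<1$ | $\tau^{1-2\theta}$ | $\varepsilon^{2\beta/(\beta+2\theta-1)}$ |
| $\theta=1$ | $1/(\tau\log(1/\tau))$ | $(\varepsilon^2/\log(1/\varepsilon))^{\beta/(\beta+1)}$ |
| $\theta>1$ | $\tau^{-\theta}$ | $\varepsilon^{2\beta/(\beta+\theta)}$ |

The function $\Lambda$ is nonincreasing and at least $1$. In every row, $\tau_\varepsilon=R(\varepsilon)^{1/\beta}$ satisfies

$$\varepsilon^2\Lambda(\tau_\varepsilon)\asymp R(\varepsilon)\quad\text{for small }\varepsilon. \tag{2.1}$$

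We recall the smoothing properties of $e^{-tA}$ for $0<t\le T$. In Case II, the Gaussian bounds for the Green function and its gradient [8, Ch. IV, §16] give

$$|\delta^{-j}e^{-tA}v|_{L^\infty}\lesssim t^{-j/2-d/(2p)}|v|_{L^p},\qquad j=0,1,\quad 2\le p\le\infty. \tag{2.2}$$

In both cases

$$|e^{-tA}v|_X\lesssim t^{-\theta/2}|v|_H. \tag{2.3}$$

In Case II this is (2.2) with $p=2$. In Case I it follows from $|e^{-tA}v|_V\le t^{-1/2}|v|_H$.

Let
$$\mathcal D=\{u:\ h(u)\le\max(m-\inf g,\ h(\bar u))\}.$$
This set is convex and bounded. It contains $\bar u$ and all optimal controls of (P) and $(P_\varepsilon)$, and $h$ is bounded below on it.

Equation (1.2) is the evolution equation in $H$ generated by the subdifferential of $\frac12|v|_V^2+I_K(v)$, where $I_K$ is the indicator function. By [2, Theorem 3.6] its unique solution satisfies

$$\int_0^t|y'|_H^2\,ds+|y(t)|_V^2\le|y_0|_V^2+\int_0^t|Bu+f|_H^2\,ds,\qquad t\in[0,T]. \tag{2.4}$$

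The same holds for $y^u$. Hence, for $u\in\mathcal D$, both states lie in a fixed compact subset of $L^2(0,T;H)$. Being convex and continuous, $g$ is Lipschitz on this subset. The difference $z=y^u-y_u$ solves $z'+Az=\xi_u$, $z(0)=0$. Therefore

$$z(t)=\int_0^te^{-(t-s)A}\xi_u(s)\,ds,\qquad |z|_{C(0,T;H)\cap L^2(0,T;V)}+|g(y^u)-g(y_u)|\lesssim\|\xi_u\|. \tag{2.5}$$

We estimate separately the parts $s>t-\tau$ and $s<t-\tau$ of this integral.

**Lemma 2.1.** *Let $u\in\mathcal D$, $t\in[0,T]$, $\tau>0$ and $t_0=\max(t-\tau,0)$. Then*

$$\Big|\int_{t_0}^te^{-(t-s)A}\xi_u(s)\,ds\Big|_X\lesssim\tau^\beta. \tag{2.6}$$

*In Case II, moreover,*

$$\xi_u=(Bu+f+\Delta\psi)\,\mathbf 1_{\{y_u=\psi\}}\le0. \tag{2.7}$$

*Proof.* In Case I the integral equals $z(t)-e^{-(t-t_0)A}z(t_0)$. By (2.4) it is bounded in $V$, and its norm in $H$ is at most

$$|z(t)-z(t_0)|_H+|(I-e^{-(t-t_0)A})z(t_0)|_H\le\sqrt\tau\,\big(|z'|_{L^2(0,T;H)}+|z(t_0)|_V\big).$$

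The interpolation inequality gives (2.6).

Formula (2.7) is a form of the classical estimate of Lewy and Stampacchia [9]. We include the argument. Write $y=y_u$. For almost every $t$, $y(t)$ minimizes $\frac12|v|_V^2-(G,v)$ on $K$, where $G=(Bu+f-y')(t)\in H$. Put $b=|G+\Delta\psi|$ and let $v$ minimize

$$\tfrac12|v|_V^2-(G,v)+\int_\Omega b\,(\psi-v)^+dx$$

on all of $V$. Then $-\Delta v=G+\mu$, where $0\le\mu\le b$, $\mu=b$ on $\{v<\psi\}$ and $\mu=0$ on $\{v>\psi\}$. The function $(\psi-v)^+$ belongs to $V$, since it is dominated by $(y_0-v)^+$. Testing with it gives

$$|(\psi-v)^+|_V^2=-\int_\Omega(\Delta\psi+G+b)(\psi-v)^+dx\le0.$$

Thus $v\in K$, and so $v=y(t)$. It follows that $\xi_u(t)=-\mu$ belongs to $H$, is nonpositive, and vanishes off the contact set $\{y=\psi\}$. Also $y(t)-\psi\in H^2_{\rm loc}(\Omega)$. Almost everywhere on the contact set we therefore have $\Delta y=\Delta\psi$ and $y'=0$, which proves (2.7).

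Consequently $\xi_u$ is bounded in $L^r(0,T;L^q)$. Now (2.6) follows from (2.2) with $j=k$, $p=q$, and Hölder's inequality in time. □

**Lemma 2.2.** *For $u\in\mathcal D$, almost every $s$ and all $0<t\le T$,*

$$|e^{-tA}\xi_u(s)|_X\lesssim\kappa(t)\,|\xi_u(s)|_{V^*},\qquad 
\kappa(t)^2=\begin{cases}t^{-2\theta},&\theta<1,\\ t^{-2}/\log(e+1/t),&\theta=1,\\ t^{-1-\theta},&\theta>1.\end{cases}$$

*Proof.* Write $\xi=\xi_u(s)$. If $v\in V\cap X$ and $|v|_X\le\rho$, then $\bar y(s)+v\in K$. Since $\xi$ is normal to $K$ at $y_u(s)$, we get $(\xi,v)\le(\xi,y_u(s)-\bar y(s))$. By (2.4),

$$|(\xi,v)|\lesssim|\xi|_{V^*}|v|_X,\qquad v\in V\cap X. \tag{2.8}$$

Take $v=e^{-tA/2}v_0$ with $|v_0|_H\le1$ and use (2.3). This gives $|e^{-tA/2}\xi|_H\lesssim t^{-\theta/2}|\xi|_{V^*}$. The spectral theorem also gives $|e^{-tA/2}\xi|_H\lesssim t^{-1/2}|\xi|_{V^*}$. A second application of (2.3) proves the assertion for $\theta\ne1$.

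The value $\theta=1$ occurs only in Case II with $d=2$, $k=0$. We first show that the contact set stays away from $\partial\Omega$. The function $\bar y-y_u$ solves the heat equation with zero initial and boundary values. Its right-hand side is bounded in $L^r(0,T;L^q)$ by (2.7). Split its Duhamel integral at $s-\tau$, and use (2.2) with $j=0$ on the later part and $j=1$ on the earlier part. We obtain

$$|\bar y-y_u|(s,x)\lesssim\tau^\beta+\tau^{-1}\delta(x),\qquad 0<\tau\le1.$$

On the contact set the left side is at least $\rho$. Fixing $\tau$ small, we find $\delta_0>0$, independent of $u$ and $s$, such that $\xi=0$ a.e. on $\{\delta<\delta_0\}$. Choose $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $\{\delta\ge\delta_0\}$.

Fix $x_1\in\Omega$ and set

$$D=e\,(T+(\operatorname{diam}\Omega)^2),\qquad L=\log\frac Dt,\qquad \Phi(x)=\frac1L\log\frac D{t+|x-x_1|^2}.$$

Let $a=|x-x_1|^2/t$. On $\Omega$ we have $L\Phi\ge1$, so that $L=L\Phi+\log(1+a)\le L\Phi\,(1+a)$. Hence

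$$e^{-a/4}\le\frac4{1+a}\le4\Phi.$$

Integration in polar coordinates gives $|L\Phi|_{L^2}^2\lesssim1$ and $|\nabla(L\Phi)|_{L^2}^2\lesssim L$. Thus $|\chi\Phi|_V\lesssim L^{-1/2}$. The Dirichlet heat kernel is dominated by the Gaussian kernel, and $\xi\le0$. Therefore

$$|e^{-tA}\xi|(x_1)\le\frac1{\pi t}\int_\Omega\chi\Phi\,(-\xi)\,dx\lesssim t^{-1}L^{-1/2}|\xi|_{V^*}.$$

Since $L\asymp\log(e+1/t)$, the proof is complete. □

For $u\in\mathcal D$ define

$$Z(u)=\sup_{0\le t\le T}|y^u(t)-y_u(t)|_X,\qquad \sigma=\frac{Z(u)}{\rho+Z(u)},\qquad \hat u=(1-\sigma)u+\sigma\bar u.$$

**Proposition 2.3.** *Let $u\in\mathcal D$ and $0<\tau\le1/e$. Then $\hat u$ is admissible for* (P), *and*

$$Z(u)\lesssim\tau^\beta+\Lambda(\tau)^{1/2}\|\xi_u\|, \tag{2.9}$$

$$m\le J(\hat u)\le g(y_u)+h(u)+c\,\big(\tau^\beta+\Lambda(\tau)^{1/2}\|\xi_u\|\big), \tag{2.10}$$

*with $c$ independent of $u$ and $\tau$.*

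*Proof.* For $\tau<T$ we have $\int_\tau^T\kappa^2dt\lesssim\Lambda(\tau)$; when $\theta=1$, split the integral at $\sqrt\tau$. So (2.9) follows from (2.5), the two lemmas and the Cauchy–Schwarz inequality.

If $Z(u)=0$, then $\hat u=u$ is admissible. Otherwise

$$y^{\hat u}(t)=(1-\sigma)\,y_u(t)+\sigma\Big(\bar y(t)+\frac{\rho}{Z(u)}z(t)\Big)\in C$$

by (S). Convexity gives $J(\hat u)\le J(u)+\sigma(J(\bar u)-J(u))\le J(u)+cZ(u)$. Together with (2.5) and (2.9), this yields (2.10). □

**Theorem 2.4.** *Assume* (S) *and Case I or Case II. Let $u_\varepsilon$ be any optimal control of $(P_\varepsilon)$, and put $y_\varepsilon=y_{u_\varepsilon}$, $w_\varepsilon=\xi_{u_\varepsilon}/\varepsilon$. For all small $\varepsilon$,*

$$0\le m-m_\varepsilon\lesssim R(\varepsilon),\qquad \|w_\varepsilon\|^2\lesssim R(\varepsilon), \tag{2.11}$$

$$\sup_{0\le t\le T}\operatorname{dist}_X(y^{u_\varepsilon}(t),C)\le Z(u_\varepsilon)\lesssim R(\varepsilon). \tag{2.12}$$

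*The control $\hat u_\varepsilon$ is admissible for* (P), *and*

$$|\hat u_\varepsilon-u_\varepsilon|_{L^2(0,T;U)}\lesssim R(\varepsilon),\qquad 0\le J(\hat u_\varepsilon)-m\lesssim R(\varepsilon). \tag{2.13}$$

*If $h$ is strongly convex and $[y^*,u^*]$ is the optimal pair of* (P), *then*

$$|u_\varepsilon-u^*|_{L^2(0,T;U)}+|y_\varepsilon-y^*|_{C(0,T;H)\cap L^2(0,T;V)}\lesssim R(\varepsilon)^{1/2}. \tag{2.14}$$

*Proof.* Write $R=R(\varepsilon)$ and apply Proposition 2.3 with $u=u_\varepsilon$, $\tau=\tau_\varepsilon$. By (2.1),

$$\tau^\beta+\Lambda(\tau)^{1/2}\|\xi_u\|\lesssim R+R^{1/2}\|w_\varepsilon\|.$$

Hence (2.10) and Young's inequality give

$$m\le J(\hat u_\varepsilon)\le m_\varepsilon-\tfrac12\|w_\varepsilon\|^2+c\,(R+R^{1/2}\|w_\varepsilon\|)\le m_\varepsilon-\tfrac14\|w_\varepsilon\|^2+c'R.$$

As $m_\varepsilon\le m$, this proves (2.11) and the second part of (2.13). Then (2.9) gives (2.12). The first part of (2.13) follows because $\sigma\lesssim R$ and $\mathcal D$ is bounded.

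If $h$ is strongly convex, so is $J$. Since $u^*$ minimizes $J$ on the convex set of admissible controls,
$$|\hat u_\varepsilon-u^*|^2_{L^2(0,T;U)}\lesssim J(\hat u_\varepsilon)-m\lesssim R.$$
With (2.13) this estimates $u_\varepsilon-u^*$. The estimate for the states follows from the energy estimate for (1.1), together with (2.5) and (2.11). □

**Remark 1.** Problem $(P_\varepsilon)$ is not convex, but the proof uses optimality only through the inequality $J_\varepsilon(u_\varepsilon)\le m$. The theorem holds for every control satisfying it, with $m_\varepsilon$ replaced by the cost of that control. We assert nothing about local minimizers of higher cost.

## 3. Special cases

Condition (S) is assumed throughout this section.

**A. General convex constraints.** If (S) holds with $X=H$, the order is $\varepsilon^2$.

Let $H$ be an $L^2$ space of scalar or vector functions on a bounded smooth domain in $\mathbf R^d$, and take $X=L^\infty$. The Gagliardo–Nirenberg inequalities give the following instances of Case I.

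- If $d=1$ and $V\subset H^1$, then $\theta=1/2$ and the order is $\varepsilon^2|\log\varepsilon|$.
- If $V\subset H^2$ and $d=1,2,3$, then $\theta=d/4$. The orders are $\varepsilon^2$, $\varepsilon^2|\log\varepsilon|$ and $\varepsilon^{2/5}$, respectively.

These bounds need neither a maximum principle nor pointwise bounds on the controls.

**B. Pointwise constraints for the heat equation.** Take $q=r=\infty$ in Case II. For $k=0$ we have $\beta=1$ and obtain the three orders listed in the introduction. For $k=1$ we have $\beta=1/2$ and $R(\varepsilon)=\varepsilon^{2/(d+3)}$.

**C. Equivalence.** In [11, §3] an exactly equivalent problem is found when $U=H$ and $B=I$, without a Slater condition. Under our hypotheses there is one for general $B$. The step from an error bound to an exact penalty is standard; see [10].

Let $\nu=1$ if $\theta<1/2$, and let $\nu\in(0,1)$ be arbitrary if $\theta=1/2$. If $\theta>1/2$, let $\nu=2\beta/(2\beta+\gamma)$ with $\gamma=\min(2\theta-1,\theta)$.

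**Corollary 3.1.** *Assume* (S) *and Case I or Case II. For all large $N$, the minimizers of*
$$g(y_u)+h(u)+N\|\xi_u\|^\nu$$
*are exactly the optimal controls of* (P).

*Proof.* We claim that $m\le g(y_u)+h(u)+c\|\xi_u\|^\nu$ for all $u$. This is clear if $u\notin\mathcal D$ or $\xi_u=0$. It is also clear if $\|\xi_u\|$ exceeds a fixed positive number, because $g+h$ is bounded below.

For the remaining $u$ use (2.10). Let $\tau\to0$ if $\theta<1/2$, and take $\tau=\|\xi_u\|^{\nu/\beta}$ otherwise. When $\theta>1/2$, note that $\Lambda(\tau)\le\tau^{-\gamma}$ and $1-\gamma\nu/(2\beta)=\nu$. This proves the claim.

For $N>c$ the penalized cost is therefore at least $m$. Equality holds precisely when $\xi_u=0$ and $J(u)=m$. □

## 4. Lower bounds

### 4.1. A family of test problems

Let $\Omega$ be the unit ball of $\mathbf R^d$, with the spaces of Case II. Take
$$T=1,\quad y_0=0,\quad f=0,\quad g=0,\quad U=H,\quad B=I,\qquad \phi=(1-|x|^2)^k,\quad \psi=-\phi.$$
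Let $x_0=0$ if $k=0$, and let $x_0\in\partial\Omega$ if $k=1$.

To cover Case I we also admit a real dimension $d\in(1,2)$, with $k=0$ and $q=r=2$. Then $\Omega=(0,1)$ carries the measure $x^{d-1}dx$, and $H$ is the corresponding $L^2$ space. The space $V$ consists of the functions with $v(1)=0$ and $|v|_V^2=\int_0^1|v'|^2x^{d-1}dx<\infty$. The operator is $A=-\Delta$, where $\Delta v=x^{1-d}(x^{d-1}v')'$. Its semigroup preserves positivity, since passing from $v$ to $|v|$ does not change the norm in $V$.

A subinterval of length $l$ has measure at least $l^d/d$, and the oscillation of $v$ on it is $\lesssim l^{1-d/2}|v|_V$. Hence $V\subset H$ is compact, and

$$|v|_{L^\infty}\lesssim l^{-d/2}|v|_H+l^{1-d/2}|v|_V,\qquad 0<l\le1.$$

Choosing $l$ proportional to $|v|_H/|v|_V$ shows that Case I holds with $X=L^\infty$ and $\theta=d/2$. The same is true for $d=1$, $k=0$. In these examples the two definitions of $\beta$ agree when $q=r=2$.

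By the Hahn–Banach theorem there is a linear functional $\ell$ on $X$ such that $\ell(v)$ lies between the essential lower and upper limits of $v/\phi$ at $x_0$. It is positive, $|\ell(v)|\le|v|_X$, and $\ell\ge-1$ on $C\cap X$.

Fix smooth functions $\chi_1,\chi_2:\mathbf R\to[0,1]$. We require $\chi_1=0$ on $(-\infty,\frac14]$ and $\chi_1=1$ on $[\frac12,\infty)$, while $\chi_2=1$ on $(-\infty,\frac12]$ and $\chi_2=0$ on $[\frac34,\infty)$. For $0<\tau\le1$ set

$$\zeta_\tau(t,x)=\phi(x)\,\chi_1\Big(1-\frac{1-t}\tau\Big)\chi_2\Big(\frac{|x-x_0|}{\sqrt\tau}\Big),$$

$$Q_\tau=(1-\tau,1)\times\{x\in\Omega:|x-x_0|<\sqrt\tau\},\qquad \eta_\tau=\tau^{k/2-1}\mathbf 1_{Q_\tau}.$$

The state $y^\circ=-\zeta_1$ satisfies $y^\circ\ge\psi$, with equality on $Q_{1/4}$. Its control $u^\circ=(\partial_t-\Delta)y^\circ$ is bounded.

Let $\mathcal U_0\subset L^2(0,1;H)$ be a closed, bounded, convex set containing $0$ and $u^\circ$, on which $u\mapsto y^u(1)$ is continuous into $X$. Define

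$$h(u)=\ell(y^u(1))\ \text{ on }\mathcal U_0,\qquad h=+\infty\ \text{ elsewhere}.$$

The assumptions of Section 1 hold, and (S) holds with $\bar u=0$. Moreover $m=-1$, attained at $u^\circ$.

Suppose $\eta\ge0$ vanishes outside $Q_{1/4}$ and $u=u^\circ-\eta\in\mathcal U_0$. Then $-\eta(t)\in N_K(y^\circ(t))$, so $y_u=y^\circ$ and $\xi_u=-\eta$. Consequently

$$E(\varepsilon)\ge\ell(y^\eta(1))-\frac{\|\eta\|^2}{2\varepsilon^2}. \tag{4.1}$$

**Lemma 4.1.** *There is $c_1>0$ such that, for $0<\tau\le1/4$ and whatever the sign of $\beta$,*

$$\ell(y^{\eta_\tau}(1))\ge c_1,\qquad |\eta_\tau|_{L^r(0,1;L^q)}\lesssim\tau^{-\beta}.$$

*If $\theta>1/2$, then $\|\eta_\tau\|^2\lesssim1/\Lambda(\tau)$. If $\theta=1/2$, then $|\eta_\tau(t)|_{V^*}\lesssim\tau^{-1/2}$.*

*Proof.* Since $\phi\lesssim\tau^{k/2}$ on $Q_\tau$, we have $|(\partial_t-\Delta)\zeta_\tau|\lesssim\eta_\tau$. By comparison, $y^{\eta_\tau}\ge c_1\zeta_\tau$, and $\ell(\zeta_\tau(1))=1$. The second assertion is a direct computation.

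If $k=1$, Hardy's inequality gives $|\eta_\tau(t)|_{V^*}\lesssim|\delta\,\eta_\tau(t)|_H\lesssim\tau^{d/4}$. Thus $\|\eta_\tau\|^2\lesssim\tau^{1+d/2}=\tau^\theta$.

If $k=0$, solving the radial Poisson equation gives

$$|\mathbf 1_{\{|x|<\sqrt\tau\}}|_{V^*}^2=c_d\int_0^1\min(s,\sqrt\tau)^{2d}s^{1-d}ds\lesssim
\begin{cases}\tau^d,&d<2,\\ \tau^2|\log\tau|,&d=2,\\ \tau^{1+d/2},&d>2.\end{cases} \tag{4.2}$$

Multiplying by $\tau^{-2}$, and integrating over a time interval of length $\tau$, gives the remaining bounds. □

### 4.2. Optimality of the orders

**Theorem 4.2.** *For every $\theta\in[0,1)$ in Case I, and for every $(d,k,q,r)$ with $\beta>0$ in Case II, there is a problem satisfying* (S) *such that*

$$E(\varepsilon)\asymp R(\varepsilon),\qquad \operatorname{dist}_X(y^{u_\varepsilon}(T),C)\asymp R(\varepsilon)$$

*for all small $\varepsilon$ and all optimal controls $u_\varepsilon$.*

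*Proof.* Only the lower bounds remain to be proved. First let $\theta\ge1/2$ and use the family above, with $d=2\theta$, $k=0$, $q=r=2$ in Case I.

Let $\mathcal U_0$ be the ball about $0$ in $L^r(0,1;L^q)$ whose radius exceeds the norm of $u^\circ$ by $1$. It is closed and bounded in $L^2(0,1;H)$. By (2.2), or by (2.3) in Case I,

$$y^u(1)=\int_0^{1-\tau}e^{-(1-s)A}u(s)\,ds+O(\tau^\beta)\quad\text{in }X,$$

uniformly on $\mathcal U_0$. The integral is continuous from $L^2(0,1;H)$ to $X$. So $u\mapsto y^u(1)$ is continuous on $\mathcal U_0$, as required. Below, $c_2>0$ is a small constant independent of $\varepsilon$.

For $\theta>1/2$ take $\eta=c_2R(\varepsilon)\,\eta_{\tau_\varepsilon}$. Lemma 4.1 shows that $u^\circ-\eta\in\mathcal U_0$. By (4.1) and (2.1),

$$E(\varepsilon)\ge(c_1c_2-c\,c_2^2)\,R(\varepsilon)\gtrsim R(\varepsilon). \tag{4.3}$$

For $\theta=1/2$ take

$$\eta=c_2\varepsilon^2\sum_{j=1}^n\eta_{4^{-j}},\qquad n=\lfloor\log_2(1/\varepsilon)\rfloor.$$

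Then $0\le\eta\le2c_2$, so $u^\circ-\eta\in\mathcal U_0$. Furthermore

$$\|\eta\|^2\lesssim c_2^2\varepsilon^4\sum_{i,j\le n}2^{i+j}4^{-\max(i,j)}=c_2^2\varepsilon^4\sum_{i,j\le n}2^{-|i-j|}\le3c_2^2\varepsilon^4n.$$

Hence $E(\varepsilon)\ge(c_1c_2-c\,c_2^2)\,\varepsilon^2n\gtrsim R(\varepsilon)$.

For $\theta<1/2$ use the scalar version of the construction: $V=H=X=U=\mathbf R$, $A=1$, $C=[-1,\infty)$, $\ell(v)=v$ and $y^\circ=-\chi_1$. Inequality (4.1) with $\eta=c_2\varepsilon^2\mathbf 1_{(3/4,1)}$ gives $E(\varepsilon)\gtrsim\varepsilon^2$.

In all cases $\ell(y^{u_\varepsilon}(1))\le m_\varepsilon=-1-E(\varepsilon)$, while $\ell\ge-1$ on $C\cap X$. So the distance from $y^{u_\varepsilon}(1)$ to $C$ is at least $E(\varepsilon)$. □

The restrictions $\theta<1$ in Case I and $\beta>0$ in Case II cannot be removed. In particular, the hypotheses of [11] alone imply no order for $E(\varepsilon)$.

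**Theorem 4.3.** *Let $\omega:(0,1]\to(0,1]$ be nondecreasing, with $\omega(0+)=0$. In each of the following situations there is a problem satisfying* (S) *with $E(\varepsilon)\gtrsim\omega(\varepsilon)$ for all small $\varepsilon$:*

(i) *$X=V$, that is, Case I with $\theta=1$;*

(ii) *Case II with any $(d,k,q,r)$ for which $\beta\le0$.*

*Proof.* (i) Choose $1\ge\varepsilon_1>\varepsilon_2>\dots\to0$ with $\omega(\varepsilon_j)\le2^{-j}$. Let $H=\ell^2$ with orthonormal basis $e_0,e_1,\dots$, and let $Ae_j=\lambda_je_j$, where $\lambda_0=1$ and $\lambda_j=2^{j+3}\varepsilon_{j+1}^{-2}$. For $j\ge1$ put $n_j=e_0+\sqrt{\lambda_j}\,e_j$, so that $|n_j|_{V^*}^2=2$. Define

$$C=\{v:\ (n_j,v)\ge-1\text{ for all }j\ge1\},\qquad \ell=\sum_{j\ge1}2^{-j}n_j\in V^*,\qquad y^\circ=-\chi_1e_0.$$

Let $u^\circ=(y^\circ)'+Ay^\circ$, and let $\mathcal U_0$ be the ball about $0$ in $L^2(0,1;H)$ of radius $|u^\circ|_{L^2(0,1;H)}+2$. The other data are as before. Then (S) holds with $\bar u=0$, $X=V$, and $m=-1$.

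Take $\eta=\mathbf 1_{(1-1/\lambda_j,\,1)}\,n_j$. We have $-\eta(t)\in N_K(y^\circ(t))$ and $u^\circ-\eta\in\mathcal U_0$, so (4.1) applies. For $\varepsilon_{j+1}<\varepsilon\le\varepsilon_j$ it gives

$$E(\varepsilon)\ge(1-e^{-1})2^{-j}-\frac1{\lambda_j\varepsilon^2}\ge2^{-j-1}\ge\tfrac12\omega(\varepsilon).$$

(ii) Here $\theta\ge1$, since $d=1$, $k=0$ forces $\beta\ge1/4$. By Lemma 4.1, $\eta_\tau$ is bounded in $L^r(0,1;L^q)$, and $\|\eta_\tau\|\to0$ as $\tau\to0$. By (2.2) with $p=\infty$, $y^{\eta_\tau}(1)$ is bounded in $X$.

Put $a_j=\omega(2^{-j})$ and choose $\tau_j\le1/4$ with $\|\eta_{\tau_j}\|^2\le c_14^{-j-1}$. Let $\mathcal U_0$ be the closed convex hull in $L^2(0,1;H)$ of $0$, $u^\circ$ and the controls $u^\circ-a_j\eta_{\tau_j}$. It is bounded in $L^r(0,1;L^q)$.

Since $a_j\to0$, the pairs $[u,y^u(1)]$ formed from these generators make up a compact subset of $L^2(0,1;H)\times X$. Its closed convex hull is compact, and it is the graph of $u\mapsto y^u(1)$ over $\mathcal U_0$. This map is therefore continuous. For $2^{-j-1}<\varepsilon\le2^{-j}$, (4.1) gives

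$$E(\varepsilon)\ge c_1a_j-\tfrac12c_1a_j^2\ge\tfrac12c_1\omega(\varepsilon).\qquad\square$$

We prove optimality of the control estimate (2.14) only in the following case.

**Proposition 4.4.** *In Case II with $k=0$, $q=r=\infty$ and $d\ge2$, there is a problem satisfying* (S), *with $h$ strongly convex, whose control error is $\asymp R(\varepsilon)^{1/2}$.*

*Proof.* Start from the problem in Theorem 4.2. Here $\beta=1$, so $\tau_\varepsilon=R=R(\varepsilon)$. For bounded $u$ we have $\ell(y^u(1))=\iint\Gamma u$, where $\Gamma(t,x)\ge0$ is the Dirichlet heat kernel between $0$ and $x$ at time $1-t$. It satisfies
$$\int_\Omega\Gamma\,dx\le1,\qquad \int_\Omega|x|^2\Gamma\,dx\lesssim1-t.$$

Take $U=H\times H$ and $B[u,v]=u$. Replace $h$ by

$$h(u)+|u-u^\circ|_{L^2}^2+|v|_{L^2}^2\quad\text{if } v=\sqrt\Gamma\,(u-u^\circ),$$

and by $+\infty$ otherwise. This cost is strongly convex, lower semicontinuous and coercive, and (S) still holds. The optimal control is $[u^\circ,0]$ and $m=-1$. For the test control used in (4.3), the added terms are $\lesssim c_2^2R$. So $E(\varepsilon)\gtrsim R$ remains true.

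Let $[u_\varepsilon,v_\varepsilon]$ be optimal, with reaction $\xi$. Since $\ell(y_\varepsilon(1))\ge-1$,

$$E(\varepsilon)\le-1-\ell(y^{u_\varepsilon}(1))\le\iint\Gamma\,(-\xi).$$

Split this integral at $t=1-\tau$, where $\tau\le1/e$. On the later part use $|\xi|\le|u_\varepsilon-u^\circ|+|u^\circ|$, which follows from (2.7), and note that $|u^\circ|\lesssim|x|^2$ for $t>1/2$. On the earlier part use Lemma 2.2 and (2.11). We get

$$R\lesssim\sqrt\tau\,|v_\varepsilon|_{L^2}+\tau^2+\varepsilon\Lambda(\tau)^{1/2}R^{1/2}.$$

Take $\tau=NR$ with $N\ge1$. For small $\varepsilon$, the last term is at most $cR/\sqrt N$, with $c$ independent of $N$. Fixing $N$ large and letting $\varepsilon\to0$, we obtain $|v_\varepsilon|_{L^2}\gtrsim R^{1/2}$. The reverse inequality is (2.14). □

## 5. Examples and comparison

### 5.1. Isolated contact points

The examples above have a large contact set. The next result shows that the same orders occur when the optimal state touches the bound only at isolated points of the final time.

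**Proposition 5.1.** *Assume* (S) *and Case II with $k=0$, $q=r=\infty$, $d\ge2$. Suppose that some control $u_1$ has $J(u_1)<m$, and that an optimal pair $[y^*,u^*]$ satisfies*

$$y^*(t,x)-\psi(x)\gtrsim T-t+\operatorname{dist}(x,\Sigma)^2$$

*with a finite nonempty set $\Sigma\subset\Omega$. Then $E(\varepsilon)\asymp\varepsilon|\log\varepsilon|^{-1/2}$ if $d=2$, and $E(\varepsilon)\asymp\varepsilon^{4/(d+2)}$ if $d\ge3$.*

*Proof.* For small $a>0$ let $u=(1-a)u^*+au_1\in\mathcal D$. Since $\xi_u\le0$ and the right-hand sides are bounded, $y_u\ge y^u\ge y^*-ca$. By (2.7), $\xi_u$ is uniformly bounded and vanishes unless $T-t+\operatorname{dist}(x,\Sigma)^2\lesssim a$.

Apply (4.2) in large balls centred at the points of $\Sigma$, extending test functions by zero. This yields $\|\xi_u\|^2\lesssim a^2/\Lambda(a)$. By convexity of $J$ and (2.5),

$$E(\varepsilon)\ge a\,(m-J(u_1))-\frac{c\,a}{\Lambda(a)^{1/2}}-\frac{c\,a^2}{\varepsilon^2\Lambda(a)}.$$

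Take $a=c_2R(\varepsilon)=c_2\tau_\varepsilon$ with $c_2$ small. The second term is $o(a)$, and the third is $\lesssim c_2^2R(\varepsilon)$ by (2.1). Hence $E(\varepsilon)\gtrsim R(\varepsilon)$, and Theorem 2.4 gives the converse. □

For an instance with one actuator and a quadratic cost, let $\Omega$ be the unit ball, with first Dirichlet eigenvalue $\lambda_1$ and eigenfunction $e_1>0$. Take $T=1$, $y_0=0$, $\psi=-1$, $g=0$, $U=\mathbf R$, $Bu=ue_1$, and

$$f=-(1-|x|^2)-2d\,t,\qquad h(u)=\frac12\int_0^1\big(u+e^{-\lambda_1(1-t)}\big)^2dt\quad\text{for }|u|\le1,$$

with $h=+\infty$ otherwise. The control $u=0$ gives $y=-t(1-|x|^2)$, and $y+1\ge\max(1-t,|x|^2)$. Admissibility at $t=1$, $x=0$ forces $\int_0^1e^{-\lambda_1(1-t)}u\,dt\ge0$, so $u^*=0$. Proposition 5.1 applies with $\bar u=1$ and $u_1=-e^{-\lambda_1(1-t)}$.

### 5.2. Comparison with the penalty method

In the computations of [11], a smoothed form of $(P_\varepsilon)$ performed better than the standard penalty. For the unsmoothed problems with the same weight $\varepsilon^{-2}$, the orders can now be compared. Put

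$$m_\varepsilon^{\rm pen}=\min_u\Big\{J(u)+\frac1{2\varepsilon^2}\int_0^T\operatorname{dist}_H(y^u(t),C)^2dt\Big\}.$$

**Proposition 5.2.** *For the problems constructed in Theorem 4.2 with $\theta\ge1/2$, and for small $\varepsilon$,*
$$m-m_\varepsilon^{\rm pen}\gtrsim\varepsilon^{2\beta/(\beta+\theta+1)}.$$
*In particular $E(\varepsilon)=o(m-m_\varepsilon^{\rm pen})$.*

*Proof.* Let $u=u^\circ-a\eta_\tau$ with $a=c_2\tau^\beta$, so that $u\in\mathcal U_0$. We have $\operatorname{dist}_H(y^u(t),C)\le a|y^{\eta_\tau}(t)|_H$. This vanishes for $t\le1-\tau$ and is $\lesssim a\tau^{\theta/2}$ afterwards. Hence

$$m-m_\varepsilon^{\rm pen}\ge c_1a-c\,a^2\tau^{\theta+1}\varepsilon^{-2}.$$

Choose $\tau=\varepsilon^{2/(\beta+\theta+1)}$ and $c_2$ small. □

For the one-dimensional heat equation with $k=0$ and $L^2$ controls, the error of the penalty method on this example is at least of order $\varepsilon^{2/7}$. That of $(P_\varepsilon)$ is of order $\varepsilon^2|\log\varepsilon|$. This compares approximation errors only, and not the cost of solving the two problems.

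## References

1. Bonnans J.F., Tiba D. (1987) Equivalent control problems and applications, Lecture Notes in Control and Information Sciences 97, Springer, Berlin.

2. Brezis H. (1973) Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, Amsterdam.

3. Cépa E. (1998) Problème de Skorohod multivoque, Ann. Probab. 26: 500–532.

4. Cherednichenko S., Rösch A. (2008) Error estimates for the regularization of optimal control problems with pointwise control and state constraints, Z. Anal. Anwend. 27: 195–212.

5. Christof C., Vexler B. (2021) New regularity results and finite element error estimates for a class of parabolic optimal control problems with pointwise state constraints, ESAIM Control Optim. Calc. Var. 27.

6. Hintermüller M., Schiela A., Wollner W. (2014) The length of the primal-dual path in Moreau–Yosida-based path-following methods for state constrained optimal control, SIAM J. Optim. 24: 108–126.

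7. Krumbiegel K., Rösch A. (2008) On the regularization error of state constrained Neumann control problems, Control Cybernet. 37: 369–392.

8. Ladyženskaja O.A., Solonnikov V.A., Ural'ceva N.N. (1968) Linear and Quasi-linear Equations of Parabolic Type, Amer. Math. Soc., Providence.

9. Lewy H., Stampacchia G. (1970) On the smoothness of superharmonics which solve a minimum problem, J. Analyse Math. 23: 227–236.

10. Luo Z.-Q., Pang J.-S., Ralph D. (1996) Mathematical Programs with Equilibrium Constraints, Cambridge University Press, Cambridge.

11. Neittaanmäki P., Tiba D. (1986) A variational inequality approach to constrained control problems, Preprint 51, Department of Mathematics, University of Jyväskylä.

12. Neitzel I., Tröltzsch F. (2009) On regularization methods for the numerical solution of parabolic control problems with pointwise state constraints, ESAIM Control Optim. Calc. Var. 15: 426–453.

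13. Tiba D. (1986) Une approche par inéquations variationnelles pour les problèmes de contrôle avec contraintes, C.R. Acad. Sci. Paris, Série I, 302: 29–31.

14. Tiba D. (1990) Optimal Control of Nonsmooth Distributed Parameter Systems, Lecture Notes in Mathematics 1459, Springer, Berlin.
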